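# A DICHOTOMY FOR THE FIXED POINT PROPERTY IN COPIES OF $\ell^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every real Banach space isomorphic to $\ell^1$ contains either an asymptotically isometric copy of $\ell^1$ or an infinite dimensional closed subspace with the fixed point property for nonexpansive mappings. Thus the obstruction found by Dowling and Lennard is the only one that can persist in all infinite dimensional subspaces of a copy of $\ell^1$. In general the passage to a subspace is necessary. For a space with a 1-unconditional basis, we show that the fixed point property for affine nonexpansive mappings holds exactly when the space contains neither an isomorphic copy of $c_0$ nor an asymptotically isometric copy of $\ell^1$. Under an additional monotonicity assumption, the same condition characterizes the fixed point property for all nonexpansive mappings. The assumption is satisfied by uniformly monotone norms, by Lin's norm, and by a dense set of the 1-unconditional renormings of any such space.

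2020 *Mathematics Subject Classification:* 47H10; 47H09; 46B03; 46B20; 46B45

*Keywords:* nonexpansive mapping, fixed point property, renorming, asymptotically isometric copy of $\ell^1$, unconditional basis

## 1. Preliminaries and Introduction

A self-map $T$ of a subset of a Banach space is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. The space has the fixed point property for nonexpansive mappings [fpp(ne)] if each such self-map of a nonempty closed bounded convex subset has a fixed point.

James [15] showed that every isomorphic copy of $\ell^1$ contains almost isometric copies of $\ell^1$. Dowling and Lennard [12] showed that a slightly better copy, an asymptotically isometric (ai) one, forces fpp(ne) to fail. They deduced that no nonreflexive subspace of $L^1[0,1]$ has fpp(ne). Dowling, Johnson, Lennard and Turett [11] then found equivalent norms on $\ell^1$ without ai copies of $\ell^1$, and Lin [17] proved that one of these norms has fpp(ne).

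It is natural to look for wider tests for the failure of fpp(ne). In copies of $c_0$ they exist [1]. In fact, there is a renorming of $c_0$ with no ai copy of $c_0$ in which every infinite dimensional closed subspace fails fpp(ne) [13]. For copies of $\ell^1$, Das, Nezir and Güven [7] introduced three tests, AAI1, AAI2 and AAI3, and found each of them equivalent to the presence of an ai copy of $\ell^1$. This raises the question of whether the theorem of Dowling and Lennard has a converse.

In the other direction, Lin's theorem has been extended by Hernández-Linares and Japón [14], by Barrera-Cuevas and Japón [2], by Castillo-Santos et al. [6], and most recently by Domínguez Benavides, Japón and Lin [10]. The criteria in [6, 10] are sufficient conditions. They combine an asymptotic $\ell^1$ behaviour of the norm with a quantitative bound on the effect of small perturbations. They were used to find nonreflexive subspaces with fpp(ne) in variable Lebesgue spaces [9], and to characterize fpp(ne) for those spaces by the absence of isometric copies of $\ell^1$ [10]. Recent preprints also establish fpp(ne) for all reflexive spaces [21] and for a renorming of $c_0$ [4]; we do not use these results.

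Our main result, Theorem 3, is a converse that holds for every norm:

*A Banach space containing an isomorphic copy of $\ell^1$ contains either an ai copy of $\ell^1$ or a subspace isomorphic to $\ell^1$ that has fpp(ne).*

So the example in [13] has no analogue in $\ell^1$. If a property implies the failure of fpp(ne) and passes to infinite dimensional closed subspaces, then every copy of $\ell^1$ with that property already contains an ai copy of $\ell^1$.

Our second result, Theorem 4, needs no passage to subspaces. A space with a 1-unconditional basis and the monotonicity property (M) of Definition 4 has fpp(ne) if and only if it contains neither $c_0$ nor an ai copy of $\ell^1$. For affine mappings, (M) is not needed. This is a fixed point counterpart of James's theorem that a space with an unconditional basis is reflexive if and only if it contains neither $c_0$ nor $\ell^1$.

Both results rest on Theorem 2, which produces an exactly norming functional from a mapping without fixed points. Its proof follows Lin [17] in comparing nearly minimal approximate fixed point sequences, and follows Maurey [19] and Lin [16] in using their metric midpoints. The new step is to make the minimum exact. We do so by running the perturbation scheme of Borwein and Preiss [5] inside the cone of convex functions that the mapping does not increase. The proof of Theorem 3 also uses the blocking argument of James [15], symmetric types in the spirit of Maurey [20], and a splitting argument of the kind used by Rosenthal [22].

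We now fix notation. Scalars are real, and $|\cdot|_1$ is the usual norm of $\ell^1$. In a space with a basis $(e_k)$, we write $P_k$ for the projection onto the first $k$ coordinates and $Q_k=I-P_k$. A sequence is *null* if it is bounded and tends to $0$ coordinatewise. If the basis is boundedly complete, every bounded sequence has a subsequence converging coordinatewise to an element of the space. An unconditional basis is boundedly complete if and only if the space contains no isomorphic copy of $c_0$ [18, Theorem 1.c.10].

**Definition 1.** [12] A sequence $(x_n)$ is an *ai $\ell^1$ sequence* if there are $\varepsilon_n\in(0,1)$ with $\varepsilon_n\to0$ such that
$$\sum_n(1-\varepsilon_n)|t_n|\le\Big\|\sum_n t_nx_n\Big\|\le\sum_n|t_n|\qquad\text{for all }(t_n)\in\ell^1 .$$
A space *contains an ai copy of $\ell^1$* if it contains such a sequence.

**Theorem 1.** [12] *If $X$ contains an ai copy of $\ell^1$, then some nonempty closed bounded convex subset of $X$ has an affine nonexpansive self-map without fixed points.*

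We use three immediate consequences of Definition 1.

- If $\|x_n\|\to1$ and the lower estimate holds with some $\varepsilon_n\to0$, then a tail of $(x_n/\|x_n\|)$ is an ai $\ell^1$ sequence.
- These two conditions survive perturbations of the $x_n$ by vectors whose norms tend to $0$.
- Subsequences and half differences $\frac12(x_{2n-1}-x_{2n})$ of ai $\ell^1$ sequences are ai $\ell^1$ sequences.

## 2. Converses to the Theorem of Dowling and Lennard

We work with three properties of a Banach space $X$ with a basis.

**Definition 2.** $X$ has *property (S)* if $\|z+u_n\|-\|z-u_n\|\to0$ for every $z\in X$ and every null sequence $(u_n)$.

**Definition 3.** $X$ has *property (A)* if for every $\varepsilon>0$ there is $k$ such that
$$\liminf_n\big(\|x+u_n\|-(1-\varepsilon)(\|x\|+\|u_n\|)\big)\ge0$$
whenever $P_kx=0$ and $(u_n)$ is null.

**Definition 4.** $X$ has *property (M)* if its basis is 1-unconditional and, for every bounded sequence $v=(v_n)$, the set
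$$Z(v)=\big\{z\in X:\ \big\|\,|v_n|+|z|\,\big\|-\|v_n\|\to0\big\}$$
is relatively norm compact. Here the modulus is taken coordinatewise.

Property (S) is the coordinatewise form of Sims's property WORTH [23], and every 1-unconditional basis has it. Property (A) says that the norm is sequentially separating in the sense of [2]. A uniformly monotone norm has (M), since $Z(v)=\{0\}$.

We first show how the failure of fpp(ne) is detected by a functional. We then prove the dichotomy and the characterization for 1-unconditional bases. The last subsection contains examples.

### 2.1. Detecting the failure of fpp(ne) by a functional

**Theorem 2.** *Let $X$ have a boundedly complete basis and property (S). Let $C\subset X$ be nonempty, closed, bounded and convex, and let $T:C\to C$ be nonexpansive without fixed points. Assume that $X$ has (A), or that $X$ has (M), or that $T$ is affine. Then there are a sequence $(s_n)$ in $C$ converging coordinatewise to some $x\in X$, a functional $f\in X^*$ with $\|f\|=1$, and $r>0$ such that*
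$$\lim_n f(s_n-x)=\lim_n\|s_n-x\|=r .$$

The hypotheses of Theorem 2 are in force throughout this subsection.

We write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on $\mathbb N$. An iterated $\operatorname{Lim}$ is a limit along an ultrafilter on a product. Countably many limits along an ultrafilter can always be realized as ordinary limits along one sequence of indices. Hence (S) and (A) apply to bounded families $(u_\alpha)$ that tend to $0$ coordinatewise along an ultrafilter. For such a family, (S) and the triangle inequality give
$$\lim_\alpha\|z+u_\alpha\|=\lim_\alpha\|z-u_\alpha\|\ge\lim_\alpha\|u_\alpha\|. \tag{2.1}$$

For a sequence $p=(p_n)$ in $C$, let $\bar p\in X$ be its coordinatewise $\operatorname{Lim}$, and put
$$\tau_p(y)=\operatorname{Lim}_n\|y-p_n\|,\qquad r(p)=\tau_p(\bar p),\qquad D(p)=\operatorname{Lim}_m\operatorname{Lim}_n\|p_m-p_n\| .$$
Then $D(p)\le 2r(p)$. For a bounded function $\Phi$ on $C$, put $\Phi(p)=\operatorname{Lim}_n\Phi(p_n)$.

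Let $\mathcal A$ be the set of sequences $p$ in $C$ with $\operatorname{Lim}_n\|p_n-Tp_n\|=0$. Let $\mathcal L$ be the convex cone of Lipschitz convex functions $\Phi:C\to\mathbb R$ with $\Phi\circ T\le\Phi$.

For $y\in C$ and $k\ge1$, the contraction principle gives a unique $J_ky\in C$ with
$$J_ky=\tfrac1k\,y+\big(1-\tfrac1k\big)TJ_ky .$$
This equation shows that $J_k$ is nonexpansive and that, for $\Phi\in\mathcal L$,
$$\|J_ky-TJ_ky\|\le\frac{\operatorname{diam}C}{k},\qquad \|J_ky-y\|\le(k-1)\|Ty-y\|,\qquad \Phi(J_ky)\le\Phi(y). \tag{2.2}$$
Mappings act on sequences term by term.

**Definition 5.** A *tight family* is a nonempty convex set $\mathcal S$ of sequences in $C$ such that $\mathcal S$ is stable under $T$ and under every $J_k$, and $\{\bar\eta:\eta\in\mathcal S\}$ is relatively norm compact. A sequence is *tight* if it belongs to a tight family.

**Lemma 1.** *Every $p\in\mathcal A$ is tight. If $T$ is affine or $X$ has (M), then $\frac12(p+q)$ is tight for all $p,q\in\mathcal A$.*

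*Proof.* By (2.2), the sequences $\eta$ with $\operatorname{Lim}\|\eta_n-p_n\|=0$ form a tight family. If $T$ is affine, then $\frac12(p+q)\in\mathcal A$.

Assume (M). Put $v_n=p_n-q_n$ and $2d=\operatorname{Lim}\|v_n\|$. Let $\mathcal S$ consist of the sequences $\eta$ in $C$ with
$$\operatorname{Lim}\|\eta_n-p_n\|\le d,\qquad \operatorname{Lim}\|\eta_n-q_n\|\le d .$$
This set is convex and contains $\frac12(p+q)$. It is stable under $T$ and each $J_k$ by (2.2).

Let $Z=\{z:\operatorname{Lim}\|\,|v_n|+|z|\,\|\le2d\}$. Since $X$ is separable, $Z=Z(v')$ for a subsequence $v'$ of $v$. Thus $Z$ is relatively compact.

For $\eta\in\mathcal S$, put
$$g_n=|\eta_n-p_n|+|\eta_n-q_n|-|v_n|\ge0 .$$
Then $\operatorname{Lim}\|\,|v_n|+g_n\|\le2d$, and the coordinatewise $\operatorname{Lim}$ of $(g_n)$ is
$$g=|\bar\eta-\bar p|+|\bar\eta-\bar q|-|\bar p-\bar q| .$$
Since $g_n\ge P_kg_n$, we have $\operatorname{Lim}\|\,|v_n|+P_kg\|\le2d$ for every $k$. Hence $g\in Z$. Finally, $|\bar\eta-\bar p|\le g+|\bar p-\bar q|$, so
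$$\sup_{\eta\in\mathcal S}\|Q_k(\bar\eta-\bar p)\|\le\sup_{z\in Z}\|Q_kz\|+\|Q_k(\bar p-\bar q)\|\longrightarrow0 .$$
The bounded set $\{\bar\eta:\eta\in\mathcal S\}$ is therefore relatively compact. $\square$

For a tight family $\mathcal S$ and $\Phi\in\mathcal L$, define
$$d_{\mathcal S,\Phi}(y)=\inf_{\eta\in\mathcal S}\big(\tau_\eta(y)+\Phi(\eta)\big)\qquad(y\in C).$$
This function is 1-Lipschitz. It is convex because $\mathcal S$ is convex. Replacing $\eta$ by $T\eta$ shows that $d_{\mathcal S,\Phi}(Ty)\le d_{\mathcal S,\Phi}(y)$. Thus $d_{\mathcal S,\Phi}\in\mathcal L$. Put
$$m(\Phi)=\inf\big\{\tau_\eta(y)+\Phi(\eta)+\Phi(y):\ \eta\text{ tight},\ y\in C\big\}.$$
Taking $\eta=s$ and $y=s_n$, and passing to the $\operatorname{Lim}$, gives
$$m(\Phi)\le D(s)+2\Phi(s)\qquad\text{for every tight }s. \tag{2.3}$$

**Lemma 2.** *Let $\Phi\in\mathcal L$, let $y=(y_l)\in\mathcal A$, and let $\mathcal S_1,\mathcal S_2,\dots$ be tight families. Put*
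$$c=\operatorname{Lim}_j\operatorname{Lim}_l\big(d_{\mathcal S_j,\Phi}(y_l)+\Phi(y_l)\big).$$
*Then there is a tight sequence $s$ with $2r(s)+2\Phi(s)\le c$.*

*Proof.* Write $\operatorname{LIM}=\operatorname{Lim}_j\operatorname{Lim}_l\operatorname{Lim}_n$. Choose $\eta^{jl}\in\mathcal S_j$ attaining the infimum in $d_{\mathcal S_j,\Phi}(y_l)$ within $1/j$, and put $\xi^{jl}=J_j\eta^{jl}\in\mathcal S_j$. For fixed $j$, (2.2) gives $\operatorname{Lim}_l\|J_jy_l-y_l\|=0$. Therefore
$$\operatorname{LIM}\big(\|\xi^{jl}_n-y_l\|+\Phi(\xi^{jl}_n)+\Phi(y_l)\big)\le c,\qquad \operatorname{LIM}\|\xi^{jl}_n-T\xi^{jl}_n\|=0. \tag{2.4}$$

Let $h_{jl}$ be the coordinatewise $\operatorname{Lim}_n$ of $\xi^{jl}_n$. Since $\mathcal S_j$ is tight, $h_j=\operatorname{Lim}_lh_{jl}$ exists *in norm*. Let $h$ be the coordinatewise $\operatorname{Lim}_j$ of $h_j$, and put
$$a_j=h_j-h,\qquad b_l=y_l-\bar y,\qquad t^{jl}_n=\xi^{jl}_n-h_{jl}.$$
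Then $\operatorname{LIM}\|\xi^{jl}_n-h-a_j-t^{jl}_n\|=0$. We apply (2.1) first to the innermost limit, then to the two inner limits, and then to all three:
$$\begin{aligned}
\operatorname{LIM}\|\xi^{jl}_n-y_l\|
&=\operatorname{LIM}\|(h-\bar y+a_j-b_l)+t^{jl}_n\|\\
&=\operatorname{LIM}\|(h-\bar y+a_j)-(b_l+t^{jl}_n)\|\\
&=\operatorname{LIM}\|(h-\bar y)+(a_j+b_l+t^{jl}_n)\|\\
&\ge\operatorname{LIM}\|a_j+b_l+t^{jl}_n\|=:R .
\end{aligned}$$

Choose a sequence of triples $(j,l,n)$ realizing these limits, together with the limits of the coordinates, the values of $\Phi$, the displacements under $T$, and the norms $\|a_j+t^{jl}_n\|$ and $\|b_l\|$. Along this sequence, $\xi^{jl}_n$ and $y_l$ give $p,q\in\mathcal A$ with $\bar p=h$ and $\bar q=\bar y$. By (2.4),
$$2r\big(\tfrac12(p+q)\big)=R,\qquad R+\Phi(p)+\Phi(q)\le c .$$
If $T$ is affine or $X$ has (M), take $s=\frac12(p+q)$. It is tight by Lemma 1, and $2\Phi(s)\le\Phi(p)+\Phi(q)$.

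Suppose that $X$ has (A). For every $k$ we have $\operatorname{Lim}_l\|P_kb_l\|=\operatorname{Lim}_j\|P_ka_j\|=0$. Two applications of (A) therefore give
$$R=\operatorname{LIM}\big(\|a_j\|+\|b_l+t^{jl}_n\|\big)=\operatorname{LIM}\big(\|a_j\|+\|b_l\|+\|t^{jl}_n\|\big)\ge r(p)+r(q).$$
So $(r(p)+\Phi(p))+(r(q)+\Phi(q))\le c$, and one of the tight sequences $p,q$ serves as $s$. $\square$

The next lemma is the variational step. Its inequality has no error term.

**Lemma 3.** *There are $\Phi\in\mathcal L$ and a tight sequence $s$ such that $2r(s)+2\Phi(s)\le m(\Phi)$.*

*Proof.* We construct $0=\Phi_1\le\Phi_2\le\cdots$ in $\mathcal L$, writing $m_j=m(\Phi_j)$.

Given $\Phi_j$, choose a tight family $\mathcal S$ and $y\in C$ with
$$d_{\mathcal S,\Phi_j}(y)+\Phi_j(y)\le m_j+4^{-j}.$$
By (2.2), the same inequality holds at every $J_ly$, and $(J_ly)_l\in\mathcal A$. Apply Lemma 2 with all families equal to $\mathcal S$. We obtain a sequence $\sigma$, belonging to some tight family $\mathcal S_j$, with $2r(\sigma)+2\Phi_j(\sigma)\le m_j+4^{-j}$. Put $s^j=J_j\sigma\in\mathcal S_j$. Since $D(s^j)\le D(\sigma)\le2r(\sigma)$,
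$$D(s^j)+2\Phi_j(s^j)\le m_j+4^{-j},\qquad \sup_n\|s^j_n-Ts^j_n\|\le\frac{\operatorname{diam}C}{j}. \tag{2.5}$$
Now define
$$\Psi_j=d_{\mathcal S_j,\Phi_j}+\Phi_j-m_j,\qquad \Phi_{j+1}=\Phi_j+2^{-j}\Psi_j .$$
Both functions belong to $\mathcal L$, and $\Psi_j\ge0$ by the definition of $m_j$. Taking $\eta=s^j$ in the definition of $d_{\mathcal S_j,\Phi_j}$, we obtain from (2.5) that $\Psi_j(s^j)\le4^{-j}$. Hence, by (2.3),
$$m_j\le m_{j+1}\le D(s^j)+2\Phi_{j+1}(s^j)\le m_j+2\cdot4^{-j}.$$

For $l>j$ we have $\Phi_l\ge\Phi_j+2^{-j}\Psi_j$. Thus (2.3) and (2.5) give
$$m_j+2^{1-j}\Psi_j(s^l)\le D(s^l)+2\Phi_l(s^l)\le m_l+4^{-l}\le m_j+3\cdot4^{-j},$$
and so $\Psi_j(s^l)<2^{1-j}$. We may therefore choose a term $y_l$ of $s^l$ such that
$$\Psi_j(y_l)<2^{1-j}\qquad\text{for all }j<l. \tag{2.6}$$
By (2.5), $(y_l)\in\mathcal A$.

Put $L_j=1+\operatorname{Lip}\Phi_j$. Then $\operatorname{Lip}\Psi_j\le L_j$ and $L_{j+1}\le(1+2^{-j})L_j$, so $L_j\le3$ for all $j$. Since $\inf\Psi_j<1$, it follows that $0\le\Psi_j\le1+3\operatorname{diam}C$. Consequently $\Phi_j$ increases uniformly to some $\Phi\in\mathcal L$, and $m_j\le m(\Phi)$.

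Let $\kappa_j=\sup_C(\Phi-\Phi_j)$, so that $\kappa_j\to0$. By (2.6),
$$d_{\mathcal S_j,\Phi}(y_l)+\Phi(y_l)\le m(\Phi)+2^{1-j}+2\kappa_j\qquad(l>j).$$
A final application of Lemma 2 gives $s$. $\square$

*Proof of Theorem 2.* Take $\Phi$ and $s$ from Lemma 3, and put $x=\bar s$ and $r=r(s)$.

Suppose that $r=0$. Then $x\in C$, and the coordinatewise $\operatorname{Lim}$ of $J_ks$ is $J_kx$. Since $s$ is tight, $\{J_kx:k\ge1\}$ is relatively compact. By (2.2), a cluster point of $(J_kx)$ is fixed by $T$, contrary to the hypothesis. So $r>0$.

For every $y\in C$,
$$\|y-x\|+r+\Phi(s)+\Phi(y)\ge\tau_s(y)+\Phi(s)+\Phi(y)\ge m(\Phi)\ge2r+2\Phi(s).$$
Thus the convex function $\|\cdot-x\|$ dominates the concave function $r+\Phi(s)-\Phi$ on $C$. By the Hahn–Banach theorem there is a continuous affine function $g$ with $g\le\|\cdot-x\|$ on $X$ and $g\ge r+\Phi(s)-\Phi$ on $C$. Its linear part $f$ has norm at most $1$, and $g(x)\le0$. Therefore
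$$f(y-x)\ge r+\Phi(s)-\Phi(y)\qquad(y\in C).$$
Put $y=s_n$ and take the $\operatorname{Lim}$. The terms containing $\Phi$ cancel, leaving
$$\operatorname{Lim}f(s_n-x)\ge r=\operatorname{Lim}\|s_n-x\| .$$
Hence equality holds and $\|f\|=1$. Passing to a subsequence completes the proof. $\square$

### 2.2. The dichotomy in copies of $\ell^1$

A *block subspace* of $\ell^1$ is the closed span of a sequence of successive finitely supported vectors of $|\cdot|_1$-norm one. We take this sequence as its basis. Write $Z'\prec Z$ if all but finitely many basis vectors of $Z'$ belong to $Z$. This relation is transitive, and every $\prec$-decreasing sequence has a lower bound, obtained by diagonalization.

A *unit null sequence in $Z$* is a null sequence $(u_n)$ in $Z$ with $|u_n|_1=1$. If $Z'\prec Z$, then a unit null sequence in $Z'$ differs from one in $Z$ by vectors whose norms tend to $0$.

We first record a version of James's blocking argument for convex functions.

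**Lemma 4.** *Let $\varphi_1,\varphi_2,\dots$ be Lipschitz convex functions on $\ell^1$, and let $Z$ be a block subspace. There are $Z'\prec Z$ and numbers $c_i$ such that $\varphi_i(u_n)\to c_i$ for every $i$ and every unit null sequence $(u_n)$ in $Z'$.*

*Proof.* By diagonalization it suffices to treat one function $\varphi$. Put $\psi(u)=\max\{\varphi(u),\varphi(-u)\}$ and
$$c=\lim_k\ \inf\{\psi(u):u\in Z,\ |u|_1=1,\ P_ku=0\}.$$
Every unit null sequence in $Z$ satisfies $\liminf\psi(u_n)\ge c$.

Choose successive finitely supported $z_i\in Z$ with $|z_i|_1=1$ and $\psi(z_i)\to c$, and let $Z'$ be their closed span. A $|\cdot|_1$-unit vector in the closed span of $(z_i)_{i\ge k}$ lies in the closed convex hull of $\{\pm z_i:i\ge k\}$. Hence $\limsup\psi(u_n)\le c$ for every unit null sequence in $Z'$.

Suppose that such a sequence has $\liminf\varphi(u_n)=c'<c$. After passing to a subsequence and perturbing, we may assume that the $u_n$ are successive blocks and $\varphi(u_n)\to c'$. Then $v_n=\frac12(u_{2n-1}-u_{2n})$ is a unit null sequence in $Z$. By convexity, $\limsup\psi(v_n)\le\frac12(c+c')<c$, a contradiction. $\square$

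**Theorem 3.** *Let $X$ be a Banach space containing an isomorphic copy of $\ell^1$. Then $X$ contains an ai copy of $\ell^1$, or $X$ has a closed subspace that is isomorphic to $\ell^1$ and has fpp(ne).*

*Proof.* We may assume that $X$ is $\ell^1$ with an equivalent norm $\|\cdot\|$.

*Step 1: properties (S) and (A).* Apply Lemma 4 to the functions $u\mapsto\|z+tu\|$, where $t$ is rational and $z$ runs through a countable dense set. By continuity, we obtain a block subspace $Z_0$ such that, for all $z\in\ell^1$ and $t\in\mathbb R$, the limit
$$N(z,t)=\lim_n\|z+tu_n\|$$
exists and is the same for all unit null sequences in $Z_0$. Multiplying the norm by a constant, we assume $N(0,1)=1$.

Let $Y\subset Z_0$ be a block subspace. Its basis is boundedly complete. Since $(-u_n)$ is a unit null sequence whenever $(u_n)$ is, $Y$ has (S). For each $\varepsilon>0$, all vectors $u\in Y$ supported far enough out satisfy
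$$(1-\varepsilon)|u|_1\le\|u\|\le(1+\varepsilon)|u|_1 .$$
Also $|x+u_n|_1-|x|_1-|u_n|_1\to0$ for every $x$ and every null sequence $(u_n)$. Hence $Y$ has (A).

*Step 2: stabilizing the functionals.* Let $K$ be the closed unit ball of $X^*$ with the weak$^*$ topology, and let $(U_i)_{i\ge1}$ be a countable base of $K$. Say that $f\in K$ *peaks on* a block subspace $Z$ if $f(u_n)\to1$ for some unit null sequence in $Z$. If $f$ peaks on $Z'$ and $Z'\prec Z$, then $f$ peaks on $Z$.

Define $Z_0\succ Z_1\succ\cdots$ as follows. If there is $Z\prec Z_{i-1}$ on which no member of $U_i$ peaks, let $Z_i$ be such a subspace. Otherwise let $Z_i=Z_{i-1}$. Choose a block subspace $Y\subset Z_0$ with $Y\prec Z_i$ for all $i$. Let $L$ be the set of functionals in $K$ that peak on $Y$. By construction:

$(*)$ If $U_i\cap L\ne\emptyset$ and $Z\prec Y$, then some member of $U_i\cap L$ peaks on $Z$.

*Step 3: if $L$ is empty, then $Y$ has fpp(ne).* Suppose that $Y$ fails fpp(ne). Theorem 2 gives a null sequence $(u_n)$ in $Y$ and a norm one functional $f$ on $Y$ with $\lim f(u_n)=\lim\|u_n\|=r>0$. By Step 1, $|u_n|_1\to r$. A norm preserving extension of $f$ therefore peaks on $Y$, so $L\neq\emptyset$.

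*Step 4: if $L$ is nonempty, then $X$ contains an ai copy of $\ell^1$.* Let $I=\{i:U_i\cap L\ne\emptyset\}$. For $i\in I$, the function
$$\varphi_i(u)=\sup\{f(u):f\in U_i\cap L\}$$
is Lipschitz and convex. Choose $Z\prec Y$ and limits $c_i$ by Lemma 4. By $(*)$, every $c_i\ge1$. Since $\varphi_i\le\|\cdot\|$, the basis $(z_n)$ of $Z$ satisfies
$$\|z_n\|\to1,\qquad \varphi_i(z_n)\to1,\qquad\varphi_i(-z_n)\to1\qquad(i\in I). \tag{2.7}$$

We choose $n_1<n_2<\cdots$ and, for each finite sequence of signs $\theta=(\theta_1,\dots,\theta_k)$, a basic open set $V_\theta$ meeting $L$, such that
$$V_\theta\subset V_{(\theta_1,\dots,\theta_{k-1})},\qquad \theta_kf(z_{n_k})>1-2^{-k}\quad(f\in V_\theta).$$
Start with any basic set $V_\emptyset$ meeting $L$. At stage $k$, only finitely many sets of the preceding stage are involved. By (2.7), there is $n_k>n_{k-1}$ such that each of them contains a member of $L$ with $f(z_{n_k})>1-2^{-k}$, and another with $-f(z_{n_k})>1-2^{-k}$. Both inequalities are weak$^*$ open conditions. Small basic neighbourhoods of these functionals give the next sets.

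Given $t_1,\dots,t_k$, let $\theta$ be their signs and take $f\in V_\theta$. Then
$$\Big\|\sum_{j\le k}t_jz_{n_j}\Big\|\ge\sum_{j\le k}t_jf(z_{n_j})\ge\sum_{j\le k}(1-2^{-j})|t_j| .$$
Since $\|z_{n_j}\|\to1$, normalizing gives an ai $\ell^1$ sequence. $\square$

**Corollary 1.** *For a Banach space $X$, the following are equivalent.*

1. *Every subspace of $X$ isomorphic to $\ell^1$ fails fpp(ne).*
2. *Every subspace of $X$ isomorphic to $\ell^1$ contains an ai copy of $\ell^1$.*

*If $X$ is weakly sequentially complete, they are also equivalent to:*

3. *Every closed subspace of $X$ with fpp(ne) is reflexive.*

*Proof.* Theorems 1 and 3 give the equivalence of 1 and 2. Clearly 3 implies 1. Conversely, a nonreflexive weakly sequentially complete space contains $\ell^1$ by Rosenthal's theorem [22], and fpp(ne) passes to closed subspaces. $\square$

Dilworth, Girardi and Hagler [8] proved that $X$ contains an ai copy of $\ell^1$ if and only if $X^*$ contains an isometric copy of $L^1[0,1]$. Theorem 3 therefore gives the following.

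**Corollary 2.** *If $X$ contains an isomorphic copy of $\ell^1$ and $X^*$ contains no isometric copy of $L^1[0,1]$, then $X$ has a nonreflexive closed subspace with fpp(ne). This applies to every space that contains $\ell^1$ and has a strictly convex dual.*

### 2.3. Spaces with a 1-unconditional basis

**Theorem 4.** *Let $X$ have a 1-unconditional basis. The following are equivalent.*

1. *Every affine nonexpansive self-map of a nonempty closed bounded convex subset of $X$ has a fixed point.*
2. *$X$ contains neither an isomorphic copy of $c_0$ nor an ai copy of $\ell^1$.*
3. *$X$ contains no isomorphic copy of $c_0$, and every nonzero $f\in X^*$ satisfies $\|f\circ Q_k\|<\|f\|$ for some $k$.*

*If $X$ has (M), these conditions are equivalent to fpp(ne). Moreover, if $X$ has (M) and contains no isomorphic copy of $c_0$, then a closed subspace of $X$ has fpp(ne) if and only if it contains no ai copy of $\ell^1$.*

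*Proof.* $1\Rightarrow2$. Theorem 1 excludes ai copies of $\ell^1$. The exclusion of $c_0$ is known [3, Proposition 4.1], and we recall the argument. If $X$ contains $c_0$, there are $z_k\ge0$ such that $\sum z_ke_k$ diverges but has bounded partial sums. On $\{x\in X:0\le x_k\le z_k\text{ for all }k\}$, the formula
$$(Tx)_k=(1-2^{-k})x_k+2^{-k}z_k$$
defines an affine nonexpansive self-map. A fixed point would have $x_k=z_k$ for all $k$, which is impossible.

$2\Rightarrow3$. Suppose that $\|f\circ Q_k\|=\|f\|=1$ for all $k$. Choose successive normalized blocks $u_n$ with $f(u_n)\ge1-2^{-n}$. By unconditionality,
$$\Big\|\sum t_nu_n\Big\|=\Big\|\sum|t_n|u_n\Big\|\ge\sum(1-2^{-n})|t_n| .$$
So $(u_n)$ is an ai $\ell^1$ sequence.

$3\Rightarrow1$. The basis is boundedly complete and has (S). An affine nonexpansive mapping without fixed points would give $f$ and $(s_n)$ as in Theorem 2. Since $(s_n-x)$ is null, we would have $\|f\circ Q_k\|=1=\|f\|$ for every $k$. Under (M), the same argument applies to every nonexpansive mapping, so 3 implies fpp(ne). Trivially fpp(ne) implies 1.

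For the last assertion, one direction is Theorem 1. Let a closed subspace $Y$ fail fpp(ne). Apply Theorem 2 to a mapping without fixed points on a set $C\subset Y$, and put $u_n=(s_n-x)/r$. After passing to a subsequence, there are successive blocks $b_n$ with $\|u_n-b_n\|\to0$. Then $f(b_n)\to1$ and $\|b_n\|\to1$, and unconditionality gives
$$\Big\|\sum t_n\frac{b_{2n-1}-b_{2n}}2\Big\|\ge\sum|t_n|\,\frac{f(b_{2n-1})+f(b_{2n})}2 .$$
The vectors $\frac12(u_{2n-1}-u_{2n})=\frac1{2r}(s_{2n-1}-s_{2n})$ belong to $Y$, and they differ from $\frac12(b_{2n-1}-b_{2n})$ by vectors whose norms tend to $0$. By the observations following Theorem 1, $Y$ contains an ai copy of $\ell^1$. $\square$

### 2.4. Some Remarks and Examples

In the examples, $(\gamma_k)$ is a strictly increasing sequence in $(0,1)$ with limit $1$.

*Example 1.* Let $X$ have a normalized 1-unconditional basis. For a summable sequence of positive numbers $w_k$, put
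$$\|x\|_w=\|x\|+\sum_kw_k|x_k| .$$
Weighted sums of this kind appear in the properties introduced in [7]. The norm $\|\cdot\|_w$ has (M), since
$$\big\|\,|v_n|+|z|\,\big\|_w-\|v_n\|_w\ge\sum_k w_k|z_k| .$$
Taking $\sum w_k$ small shows that norms with (M) are dense among the equivalent norms for which the basis is 1-unconditional.

If $X$ contains no $c_0$, then *$(X,\|\cdot\|_w)$ has fpp(ne) if and only if $(X,\|\cdot\|)$ contains no ai copy of $\ell^1$.* Indeed, by taking half differences of a subsequence, an ai $\ell^1$ sequence for either norm can be made null. The added term tends to $0$ along null sequences. Hence one norm admits an ai copy of $\ell^1$ exactly when the other does, and Theorem 4 applies.

*Example 2.* Lin's norm $\|x\|=\sup_k\gamma_k\sum_{i\ge k}|x_i|$ on $\ell^1$ has (M). To see this, note that $Z(v)$ is bounded and only grows when $v$ is replaced by a subsequence. So we may assume that $v_n\to h$ coordinatewise and $|v_n-h|_1\to a$. Then
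$$\lim_n\big\|\,|v_n|+|z|\,\big\|=\sup_k\gamma_k\Big(a+\sum_{i\ge k}(|h_i|+|z_i|)\Big).$$
If the supremum for $z=0$ is attained at $k$, every $z\in Z(v)$ vanishes from the $k$th coordinate on. Otherwise that supremum equals $a$, and $\sum_{i\ge k}|z_i|\le a(\gamma_k^{-1}-1)$ for all $k$ and all $z\in Z(v)$. In both cases $Z(v)$ is relatively compact. This norm admits no ai copy of $\ell^1$ [11], so Theorem 4 recovers Lin's theorem.

More generally, *if finitely or countably many spaces $X_i$ have (M) and fpp(ne), then their $\ell^p$-sum has fpp(ne) for $1<p<\infty$.* The union of their bases is 1-unconditional and boundedly complete. Condition 3 of Theorem 4 passes to the sum, because the dual norm is strictly increasing in the norm of each component.

To check (M), write $v_n=(v_n^i)_i$ and pass to a subsequence along which $a_i=\lim_n\|v^i_n\|$ exists for every $i$. Then $\sum a_i^p<\infty$. If $z=(z^i)\in Z(v)$, then $z^i\in Z(v^i)$ and $\|z^i\|\le a_i$ for every $i$. This gives relative compactness.

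For instance, $\ell^2$-sums of copies of Lin's space have fpp(ne), although with two or more summands they fail (A). Whether fpp(ne) is preserved by arbitrary $\ell^2$-sums is listed as open in [10].

*Example 3.* The passage to a subspace in Theorem 3 cannot be omitted. We make no claim of novelty for this fact, but include a short example. On $\ell^1$, put
$$R_kx=\Big(\sum_{i\le k}x_i\Big)e_k+Q_kx,\qquad \|x\|=\sup_{k\ge1}\gamma_k|R_kx|_1 .$$
Then $\gamma_1|x|_1\le\|x\|\le|x|_1$. The operators $R_k$ commute and are contractions for $|\cdot|_1$, so they are contractions for $\|\cdot\|$. Thus $T=\sum_{k\ge1}2^{-k}R_k$ is a nonexpansive self-map of $\{x\ge0:|x|_1=1\}$. If $x_i$ is the first nonzero coordinate of $x$, then $(Tx)_i=(1-2^{-i})x_i$. Hence $T$ has no fixed point.

Suppose that this space contained an ai $\ell^1$ sequence. Taking half differences of a subsequence, perturbing and normalizing, we would obtain one, $(x_n)$, consisting of successive finitely supported vectors whose coordinates sum to $0$. Then $|x_n|_1\to1$.

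Let $k=\max\operatorname{supp}x_1$, and choose $t>0$ with $\gamma_k(|x_1|_1+t)<t$. Since $R_jx_1=0$ for $j\ge k$,
$$\|x_1+tx_n\|\le\max\big\{t\|x_n\|,\ \gamma_k(|x_1|_1+t|x_n|_1)\big\}\le t$$
for all large $n$. Definition 1 gives $\liminf_n\|x_1+tx_n\|\ge t+1-\varepsilon_1$, a contradiction. So the space fails fpp(ne) and contains no ai copy of $\ell^1$.

*Remark 1.* Property (M) enters the proof of Theorem 4 only through Lemma 1. We do not know whether it can be removed from the assertions about mappings that are not affine.

## References

[1] J. M. Álvaro, P. Cembranos, and J. Mendoza, "Renormings of $c_0$ and the fixed point property." *J. Math. Anal. Appl.*, vol. 454, pp. 1106–1113, 2017.

[2] A. Barrera-Cuevas and M. A. Japón, "New families of nonreflexive Banach spaces with the fixed point property." *J. Math. Anal. Appl.*, vol. 425, pp. 349–363, 2015.

[3] C. S. Barroso, "Remarks on the FPP in Banach spaces with unconditional Schauder basis." arXiv:2302.11287, 2023.

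[4] C. S. Barroso, "A renorming of $c_0$ with the fixed point property." arXiv:2612.25339, 2026.

[5] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions." *Trans. Amer. Math. Soc.*, vol. 303, pp. 517–527, 1987.

[6] F. E. Castillo-Santos, P. N. Dowling, H. Fetter, M. Japón, C. J. Lennard, B. Sims, and B. Turett, "Near-infinity concentrated norms and the fixed point property for nonexpansive maps on closed, bounded, convex sets." *Proc. Amer. Math. Soc.*, vol. 146, pp. 1949–1960, 2018.

[7] S. Das, V. Nezir, and A. Güven, "New asymptotically isometric properties that imply the failure of the fixed point property in copies of $\ell^1$." *Miskolc Math. Notes*, vol. 26, no. 1, pp. 181–193, 2025.

[8] S. J. Dilworth, M. Girardi, and J. Hagler, "Dual Banach spaces which contain an isometric copy of $L_1$." *Bull. Polish Acad. Sci. Math.*, vol. 48, pp. 1–12, 2000.

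[9] T. Domínguez Benavides and M. A. Japón, "Fixed point properties and reflexivity in variable Lebesgue spaces." *J. Funct. Anal.*, vol. 280, 2021; arXiv:2010.02817.

[10] T. Domínguez Benavides, M. Japón, and P. K. Lin, "Projection schemes and the fixed point property in nonreflexive Banach spaces." arXiv:2610.10928, 2026.

[11] P. N. Dowling, W. B. Johnson, C. J. Lennard, and B. Turett, "The optimality of James's distortion theorems." *Proc. Amer. Math. Soc.*, vol. 125, pp. 167–174, 1997.

[12] P. N. Dowling and C. J. Lennard, "Every nonreflexive subspace of $L_1[0,1]$ fails the fixed point property." *Proc. Amer. Math. Soc.*, vol. 125, pp. 443–446, 1997.

[13] P. N. Dowling, C. J. Lennard, and B. Turett, "Failure of the FPP inside an asymptotically isometric-free copy of $c_0$." *Nonlinear Anal.*, vol. 73, pp. 1175–1179, 2010.

[14] C. A. Hernández-Linares and M. A. Japón, "A renorming in some Banach spaces with applications to fixed point theory." *J. Funct. Anal.*, vol. 258, pp. 3452–3468, 2010.

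[15] R. C. James, "Uniformly non-square Banach spaces." *Ann. of Math.*, vol. 80, pp. 542–550, 1964.

[16] P. K. Lin, "Unconditional bases and fixed points of nonexpansive mappings." *Pacific J. Math.*, vol. 116, pp. 69–76, 1985.

[17] P. K. Lin, "There is an equivalent norm on $\ell_1$ that has the fixed point property." *Nonlinear Anal.*, vol. 68, pp. 2303–2308, 2008.

[18] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I: Sequence Spaces.* Springer-Verlag, 1977.

[19] B. Maurey, "Points fixes des contractions de certains faiblement compacts de $L^1$." *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé VIII, École Polytechnique.

[20] B. Maurey, "Types and $\ell_1$-subspaces." *Longhorn Notes, Texas Functional Analysis Seminar 1982–1983*, pp. 123–137.

[21] OpenAI, "Fixed points of nonexpansive maps in reflexive Banach spaces." Preprint, github.com/openai/math, 2026.

[22] H. P. Rosenthal, "A characterization of Banach spaces containing $\ell^1$." *Proc. Nat. Acad. Sci. U.S.A.*, vol. 71, pp. 2411–2413, 1974.

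[23] B. Sims, "Orthogonality and fixed points of nonexpansive maps." *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, pp. 178–186, 1988.
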